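\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{{\mathcal X}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\sub}{\mathrm{Sub}}
\newcommand{\query}{\mathrm{Query}}
\newcommand{\suffix}{\mathrm{Suffix}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yes}{{\it Yes}}
\newcommand{\no}{{\it No}}

\begin{document}
\begin{center}
{\Large\bf Reconstructing Strings from Substrings:\\
The Deterministic Complexity over Any Fixed Alphabet,\\[2pt]
to within One Query per Symbol}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
In {\em string reconstruction from substrings}, a model of interactive sequencing by hybridization, an oracle holds an unknown string of length $n$ over $\sigma$ symbols and tells us whether a string of our choice occurs in it. Skiena and Sundaram showed in 1995 that about $(\sigma-1)n$ queries suffice and that about $\sigma n/4$ are necessary in the worst case. This paper closes the gap to less than one query per symbol. For every fixed $\sigma\ge 2$ and $n\to\infty$, the deterministic query complexity lies between
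\[
\Bigl(\frac{\sigma-1}{2}-o(1)\Bigr)n
\qquad\mbox{and}\qquad
\Bigl(\frac{\sigma+1}{2}-\frac1\sigma+o(1)\Bigr)n .
\]
For the DNA alphabet, the upper bound drops from $3n$ to $9n/4+o(n)$. The algorithm is a derandomization: after a cheap exploration of the hidden string, it does essentially as well as trying the symbols in a random order. The same method reconstructs every binary string with at most $1.09\,nH_k+\eps n+O(1)$ queries, for any fixed $k$ and $\eps>0$, where $H_k$ is the empirical entropy of order $k$.
\end{abstract}

\section{Introduction}

Sequencing by hybridization reads a DNA molecule by testing which probes bind to it. Skiena and Sundaram~\cite{SS95} introduced an interactive model of this process, in which a probe may depend on the outcomes of the earlier tests. An oracle hides a string $\X$ of length $n$ over an alphabet of size $\sigma$. We submit a string $S$, and the oracle says $\yes$ or $\no$ according to whether $S$ is a substring of $\X$. We wish to identify $\X$ with few queries. Let $D_\sigma(n)$ be the smallest worst-case number of queries of a deterministic algorithm that is given $n$.

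Their algorithm grows a known substring $I$ one symbol at a time. It tries $Is$ for $\sigma-1$ symbols $s$, and if all of them fail, it appends the remaining one. With some care at the ends of $\X$, this takes $(\sigma-1)n+O(\log n+\sigma)$ queries. If $n$ is unknown, the additive term becomes $O(\sigma\sqrt n)$. Using de Bruijn sequences, they also proved a lower bound of about $\sigma n/4$.

For $\sigma=2$ the leading term matches the information theoretic bound $n\log\sigma$, and later work concerns the additive term. Iwama, Teruyama and Tsuyama~\cite{ITT18} reduced it to a constant, both on average and, with high probability, by a randomized algorithm. For $\sigma\ge3$, however, even the leading term is unknown, and the two bounds differ by a factor that approaches four. To our knowledge neither leading term has been improved in the literature; see the discussion of Richomme and Rosenfeld~\cite{RR23}.

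Randomness offers an easy saving here. If we try the symbols in a random order, then finding one symbol costs only
\[
\alpha_\sigma:=\frac{\sigma+1}{2}-\frac1\sigma
\]
queries in expectation. Against a deterministic order, the next symbol may always be the one we try last. So it is natural to ask whether a deterministic algorithm can avoid paying $\sigma-1$ per symbol.

{\bf Our Contribution.} We show that it can, and that the cost of the random order is nearly the best possible deterministic cost. For every fixed $\sigma\ge2$,
\[
\frac{\sigma-1}{2}\;\le\;\liminf_{n\to\infty}\frac{D_\sigma(n)}{n}\;\le\;\limsup_{n\to\infty}\frac{D_\sigma(n)}{n}\;\le\;\alpha_\sigma
\]
(Theorems~\ref{lower} and~\ref{main}). The two ends differ by $1-1/\sigma$. In particular, the worst-case cost per symbol is asymptotic to $\sigma/2$ as the alphabet grows. For $\sigma=3$, $4$ and $20$, the upper bound per symbol falls from $2$, $3$ and $19$ to $5/3$, $9/4$ and $10.45$. For each fixed $\eps>0$, the bound $(\alpha_\sigma+\eps)n+O(1)$ is achieved without knowing $n$. The lower bound holds even if the oracle reports the number of occurrences of $S$.

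The upper bound comes from a more general statement (Theorem~\ref{regret}). Our algorithm reads $\X$ in blocks of a fixed length. Up to $\eps n+O(1)$ queries, it pays no more than the block-reading strategy that is best in hindsight. In ordinary sequential prediction, a guarantee of this kind requires randomization~\cite{Cover65}. Substring queries make it possible deterministically, because they let us inspect parts of $\X$ that we have not reached yet. As a second application, we bound the number of queries for each individual string by its empirical entropy of any fixed order, times a constant, plus $\eps n+O(1)$. The constant is below $1.09$ for binary strings and below $1.39$ for DNA (Theorem~\ref{entropy}).

The key is an exploration phase. We build a trie of the substrings that begin at a sparse set of positions, and at each node we prefer the symbols that lead to many leaves. Only a polynomially small fraction of the leaves can then be expensive to reach, and we explore below those. If the trie branches there, the new leaves pay for the work, since there are few starting positions altogether. If it does not, we can afford to explore so deep that the expensive paths become cheap per symbol.

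{\bf Related Work.}
The best published worst-case upper bound is $(\sigma-1)(n+2)+\lceil\frac12\log n\rceil+3$, due to Richomme and Rosenfeld~\cite{RR23}. Afshar et al.~\cite{AAGM20} treat periodic strings. Fici, Prezza and Venturini~\cite{FPV21} show that $O(\tau)$ queries suffice for a string that a given compressor encodes in $\tau$ bits, by an exponential-time search, and they give efficient algorithms for particular compressors. Queries in parallel rounds are studied in~\cite{MS95,Tsur05}, and quantum queries in~\cite{Cleve12}.

Several of our ingredients have earlier sources. The idea that both branching and the absence of branching can be turned into a gain is suggested by the double-child and single-child positions of~\cite{ITT18}. Our sparse positions are chosen as in Krieger's marker lemma~\cite{Krieger82} and in minimizer schemes~\cite{SWA03,Roberts04}; see also the synchronizing sets of~\cite{KK19}. The lower bound starts from de Bruijn sequences, as in~\cite{SS95}, and uses Ukkonen's transpositions~\cite{Ukkonen92}. The search in the proof of Theorem~\ref{entropy} is the usual centroid search, which also appears in~\cite{FPV21}.

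{\bf Notations.}
The alphabet is $\Sigma=\{0,\ldots,\sigma-1\}$, where $\sigma\ge2$ is a constant. We write $S[i]$ for the $i$-th symbol of $S$, $S[i..j]$ for $S[i]\cdots S[j]$, $\suffix_j(S)$ for the last $j$ symbols, and $\sub(S)$ for the set of substrings of $S$. The value $\query(S)$ is 1 if $S\in\sub(\X)$ and 0 otherwise. A string $S$ has {\em period} $p\ge1$ if $S[i]=S[i+p]$ whenever both are defined. An {\em extension} of $S$ is a string with prefix $S$. A substring $I$ of $\X$ is {\em terminal} if $Is\notin\sub(\X)$ for all $s\in\Sigma$. Such a string occurs in $\X$ only as a suffix. We use $\log$ for base 2 and $\ln$ for base $e$. Constants in $O(\cdot)$ may depend on $\sigma$ and on the parameters of the algorithm, but never on $n$ or $\X$.

\section{Basic Algorithm}\label{sec:basic}

The simplest step is {\sc ExtendRight}. Given $I\in\sub(\X)$, it queries $I0,I1,\ldots$ and appends the first symbol that gets $\yes$. If there is none, it reports that $I$ is terminal. It makes at most $\sigma$ queries.

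We generalize this step to several symbols. Fix $m\ge1$, let $M=\sigma^m$, and call a string of length $m$ a {\em block}. A {\em reader} is a deterministic decision tree that identifies an unknown block $W$ by questions of the form ``is $U$ a prefix of $W$?'' We require that it never asks a question whose answer follows from the earlier answers. Its leaves therefore correspond one-to-one to the blocks. Let $\A$ be the finite set of all readers, and let $c_A(W)$ be the number of questions that $A\in\A$ asks on $W$. Note that $0\le c_A(W)\le M$.

For the worst-case bound, $m=1$ is enough. For $s\in\Sigma$, let $B_s$ be the reader that asks about $s,s+1,\ldots,s+\sigma-2$ (mod $\sigma$) until the first $\yes$. For every symbol $t$,
\begin{equation}\label{eq:alpha}
\frac1\sigma\sum_{s\in\Sigma}c_{B_s}(t)=\frac{1+2+\cdots+(\sigma-1)+(\sigma-1)}{\sigma}=\alpha_\sigma .
\end{equation}

To {\em run $A$ at} a string $J$, we answer each question $U$ by $\query(JU)$. Whatever the oracle says, $A$ outputs some block $W$, after exactly $c_A(W)$ queries. The output can be wrong, but only at the end of $\X$.

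\begin{lemma}\label{wrong}
Suppose that $J\in\sub(\X)$, that a reader run at $J$ outputs $W$, and that $JW\notin\sub(\X)$. Let $J'$ be the longest prefix of $JW$ in $\sub(\X)$. Then no extension of $J'$ by $m$ symbols is in $\sub(\X)$.
\end{lemma}
\begin{proof}
Let $U$ be the longest question answered $\yes$, or the empty string if there is none. All questions answered $\yes$ are prefixes of $W$, so they are prefixes of $U$, and $JU$ is a prefix of $J'$. If the claim fails, there is a block $W'$ with prefix $U$ such that $JW'\in\sub(\X)$. Every question answered $\yes$ is a prefix of $W'$, and no question answered $\no$ is. Hence the reader outputs $W'$, so $W'=W$, a contradiction.
\end{proof}

Any procedure that extends a given substring to a terminal one yields a reconstruction algorithm. We first apply it to the empty string and obtain a string that occurs only as a suffix of $\X$. We then apply its mirror image, with all strings reversed, to extend that suffix to the left. The result is a suffix of $\X$ that no symbol precedes, so it is $\X$. We call these two runs the two {\em passes}.

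\section{Lower Bound}\label{sec:lower}

Our hard strings are Eulerian tours of a subgraph of a de Bruijn graph. At a typical vertex, the algorithm must learn how the $\sigma$ entering edges are matched to the $\sigma$ leaving edges. We will see that this costs $\binom\sigma2$ queries, while the vertex accounts for only $\sigma$ symbols.

Let $n$ be large and let $k$ satisfy $\sigma^{k-1}<n\le\sigma^k$. The {\em weight} of a string is the sum of its symbols. By the local central limit theorem, $O(\sigma^j/\sqrt j)$ strings of length $j$ have any given weight. Let $E$ be the set of strings of length $k$ and weight at most $\tau$, where $\tau$ is the largest integer for which $|E|\le n-k+1$. Then $|E|=n-O(n/\sqrt k)$.

Consider the directed graph whose vertices are the strings of length $k-1$ and weight at most $\tau$, in which each $e\in E$ is an edge from $e[1..k-1]$ to $e[2..k]$. Every vertex has equal in-degree and out-degree, and reaches $0^{k-1}$ by appending zeros. So the graph is Eulerian. A vertex is {\em full} if its out-degree is $\sigma$. There are at least $|E|/\sigma$ vertices, and those that are not full lie in at most $\sigma-1$ weight classes. Thus at least $n/\sigma-O(n/\sqrt k)$ vertices are full.

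A {\em tour} is a string $Y$ that spells an Eulerian circuit beginning with the edge $0^k$. Its substrings of length $k$ are the elements of $E$, each occurring once, and it ends with $0^{k-1}$. We will hide a string $0^aY$, where $Y$ is a tour and $a=n-|E|-k+1$.

\begin{lemma}\label{conj}
For every string $S$, one of the following holds.
(i) The number of occurrences of $S$ in $0^aY$ is the same for all tours $Y$.
(ii) There is a set $\Pi(S)\subseteq\Sigma^{k+1}$ such that, for every tour $Y$, the string $S$ occurs once in $0^aY$ if $\Pi(S)\subseteq\sub(Y)$, and does not occur otherwise.
\end{lemma}
\begin{proof}
The multiset of length-$k$ substrings of $0^aY$ and its last $k-1$ symbols do not depend on $Y$. So (i) holds if $|S|\le k$. Let $|S|>k$. The string $0^aY$ begins with exactly $a+k$ zeros, and $0^k$ occurs only within that run. So (i) also holds if $S$ consists of zeros or begins with more than $a+k$ zeros.

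In the remaining cases, obtain $S'$ from $S$ by shortening its initial run of zeros to length $k$, if that run is longer than $k$. Then $|S'|>k$, and the occurrences of $S$ in $0^aY$ correspond one-to-one to those of $S'$ in $Y$. Since $Y$ repeats no substring of length $k$, the string $S'$ occurs at most once in $Y$, and it occurs exactly when all its substrings of length $k+1$ do. Let $\Pi(S)$ be the set of these substrings.
\end{proof}

We say that a tour {\em avoids} $\Lambda\subseteq\Sigma^{k+1}$ if none of its substrings is in $\Lambda$.

\begin{lemma}\label{unique}
If exactly one tour avoids $\Lambda$, then $|\Lambda|\ge\frac{\sigma-1}{2}n-O(n/\sqrt k)$.
\end{lemma}
\begin{proof}
Let $e_1,\ldots,e_{|E|}$ be the edges of this tour in order. For $1\le i<|E|$, {\em visit} $i$ is the passage from $e_i$ to $e_{i+1}$. It spells a string $s_iUt_i$, where $U$ is the visited vertex. A full vertex $U\ne0^{k-1}$ has $\sigma$ visits, with distinct symbols $s_i$ and distinct symbols $t_i$. Call a pair $i<j$ of its visits {\em free} if neither $s_iUt_j$ nor $s_jUt_i$ is in $\Lambda$. If $U$ has no free pair, then $\Lambda$ contains at least $\binom\sigma2$ strings whose middle part is $U$. It therefore suffices to show that only $O(n/k)$ full vertices have a free pair.

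Choose one free pair at each such vertex, and let $r$ be the number of chosen pairs. Suppose that two of them cross, say $i<i'<j<j'$. The segments $e_{i+1},\ldots,e_{i'}$ and $e_{j+1},\ldots,e_{j'}$ have the same initial vertex and the same final vertex, so exchanging them gives a different tour. Its only new substrings of length $k+1$ are the four strings in the definition of the two free pairs. So it avoids $\Lambda$, contrary to the assumption.

Hence any two chosen pairs are disjoint or nested. For each chosen pair $(i,j)$, take the closed walk $e_{i+1},\ldots,e_j$ and delete the closed walks of the pairs nested inside it. What remains is a closed walk that contains $e_{i+1}$. We get $r$ nonempty, edge-disjoint closed walks. An edge on a closed walk of length $d\le k/2$ is a string with period $d$, and there are at most $2\sigma^{k/2}$ such strings in all. Therefore $r\le2\sigma^{k/2}+2n/k=O(n/k)$.
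\end{proof}

Now we play the oracle. We keep a set $\Lambda$, initially empty, and call the tours that avoid it {\em candidates}. If all candidates give the same answer to a query $S$, we return that answer. Otherwise case (ii) of Lemma~\ref{conj} applies, and some candidate $Y$ misses a string of $\Pi(S)$. We add this one string to $\Lambda$ and answer that $S$ does not occur. The tour $Y$ remains a candidate, and every remaining candidate agrees with all answers so far. A correct algorithm cannot stop while two candidates remain, and each query adds at most one string to $\Lambda$. Lemma~\ref{unique} gives our first theorem.

\begin{theorem}\label{lower}
For every fixed $\sigma\ge2$, we have $D_\sigma(n)\ge\frac{\sigma-1}{2}\,n-O(n/\sqrt{\log n})$. The same bound holds for deterministic algorithms whose oracle returns the number of occurrences of the query string.
\end{theorem}

\section{Deterministic Algorithm}\label{sec:algorithm}

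Our main routine is {\sc Extend} (Algorithm~\ref{alg:extend}), which performs one pass. It first calls {\sc Explore} (Algorithm~\ref{alg:explore}) to build a forest of substrings of $\X$ and to choose a reader for each internal node. The choice guarantees that every path from a root to an unexplored leaf is cheap per block. {\sc Extend} then alternates between reaching a root, by {\sc Sync} (Algorithm~\ref{alg:sync}), and descending to a leaf.

The parameters are the block length $m$ and a number $0<\eps<1$. From them we define, in this order,
\[
\gamma=\frac{\eps^2}{2M^2},\quad
\kappa=\frac{\gamma}{2\ln M},\quad
C=\frac{8}{\gamma\kappa},\quad
g=\Bigl\lceil\frac{MC}{\eps}\Bigr\rceil,\quad
G=g\sigma^{2g},\quad
K=2G+3g,\quad
L=\Bigl\lceil\frac{\sigma K+2}{\eps}\Bigr\rceil .
\]
All of these are constants. We have $\kappa<1/2$ and $1/C\le\gamma/2$.

We first describe the roots. A {\em window} is a string of length $2g$. It is {\em periodic} if it has a period at most $g$, and {\em aperiodic} otherwise. A {\em marker} is a string $Z$ of length $4g$ whose central window $Z[g+1..3g]$ is aperiodic and is lexicographically no larger than any aperiodic window in $Z$. We will show that markers are sparse in every string, and that there is one near every aperiodic window that is far from both ends. {\sc Sync} crosses a periodic stretch at $g$ symbols per query and then reads on until it has seen a marker. If a call of {\sc ExtendRight} inside {\sc Sync} reports that $I$ is terminal, the whole pass stops and returns $I$.

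\begin{algorithm}[t]
\caption{Procedure {\sc Sync}($I$)}\label{alg:sync}
\DontPrintSemicolon
Apply {\sc ExtendRight} to $I$, $G+2g$ times\;
\While{$\suffix_{2g}(I)$ is periodic}{
  $P\leftarrow$ the $g$ symbols that continue the least period of $\suffix_{2g}(I)$\;
  \lIf{$\query(IP)=1$}{$I\leftarrow IP$}
  \lElse{{\bf break}}
}
Apply {\sc ExtendRight} to $I$, $G+g$ times\label{s:second}\;
\Return the longest prefix of $I$ that ends with a marker\;
\end{algorithm}

A {\em node} of {\em depth} $h\ge0$ is a substring of $\X$ of the form $V=ZW_1\cdots W_h$, where $Z$ is a marker and the $W_i$ are blocks. The nodes of depth 0 are the {\em roots}. The {\em children} of $V$ are the nodes $VW$ with $W$ a block. To {\em expand} $V$ is to find all its children, which takes $M$ queries.

The forest $T$ consists of all roots and all children of the nodes expanded so far. A node of $T$ is {\em internal} if it has a child in $T$, and a {\em leaf} otherwise. A leaf that has not been expanded is {\em open}. The other leaves have been expanded and found to have no children. Let $N(T)$ be the number of leaves, and let $\ell(V)$ be the number of leaves in the subtree of $V$. Expansions never decrease $N(T)$.

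To {\em fit} an internal node $V$, we record the distribution $p_V(W)=\ell(VW)/\ell(V)$ on its children, using the current forest. We then choose a reader $A_V\in\A$ that minimizes $\sum_Wp_V(W)\,c_{A_V}(W)$. For $m=1$, this amounts to trying the symbols in decreasing order of their leaf counts. The recorded $p_V$ and $A_V$ stay unchanged until $V$ is fitted again.

For a node $V=ZW_1\cdots W_h$ whose proper ancestors $V_i=ZW_1\cdots W_i$ have been fitted, and for a reader $B$, define
\[
\reg_B(V)=\sum_{i=1}^h\bigl(c_{A_{V_{i-1}}}(W_i)-c_B(W_i)\bigr).
\]
This is our loss on the path to $V$, compared with using $B$ at every step. The node $V$ is {\em good} if $\reg_B(V)\le\eps h$ for all $B\in\A$, and {\em bad} otherwise. The goal of {\sc Explore} is to make all open leaves good.

\begin{algorithm}[t]
\caption{Procedure {\sc Explore}}\label{alg:explore}
\DontPrintSemicolon
Query all markers, and let $T$ consist of those in $\sub(\X)$; if there are none, \Return\;
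Expand nodes until no open leaf has depth less than $L$\label{e:init}\;
Fit all internal nodes (a new {\em epoch} begins here)\label{e:epoch}\;
$N\leftarrow N(T)$; \ $R\leftarrow\lceil(2/\gamma)\ln(4|\A|N^2)\rceil$; \ $F\leftarrow$ the set of bad open leaves; \ $x\leftarrow0$\;
\For{$j\leftarrow1$ \KwTo $R$}{
  \lIf{$F=\emptyset$}{{\bf break}}
  Expand all nodes of $F$; \ $x\leftarrow x+|F|$; \ $F\leftarrow$ the set of their children\;
  \lIf{$N(T)-N\ge x/C$}{{\bf go to} Line~\ref{e:epoch}\label{e:restart}}
}
Fit the nodes that have become internal in this epoch, and only those\label{e:last}\;
\end{algorithm}

The delicate point is that expansions change the leaf counts, and fitting again may turn good leaves into bad ones. {\sc Explore} therefore refits the old nodes only when the new leaves are numerous enough to pay for the work of the current epoch (Line~\ref{e:restart}). If that does not happen within $R$ rounds, it keeps the old readers and fits only the new part of the forest (Line~\ref{e:last}).

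\begin{algorithm}[t]
\caption{Procedure {\sc Extend}($I$)}\label{alg:extend}
\DontPrintSemicolon
\KwIn{A substring $I$ of $\X$}
\KwOut{A terminal extension of $I$}
Call {\sc Explore} to obtain $T$ and the readers $A_V$\;
\While{{\bf true}}{
  $I\leftarrow$ {\sc Sync}$(I)$; \ $J\leftarrow I$; \ $V\leftarrow\suffix_{4g}(I)$\;
  \While{$V$ is an internal node of $T$\label{x:descent}}{
    Run $A_V$ at $J$, and let $W$ be its output\;
    $J\leftarrow JW$; \ $V\leftarrow VW$\;
  }
  \eIf{$V$ is an open leaf of $T$ and $\query(J)=1$\label{x:check}}{
    $I\leftarrow J$\;
  }{
    \lWhile{$\query(J)=0$}{delete the last symbol of $J$\label{x:back}}
    Apply {\sc ExtendRight} to $J$ until it is terminal, and \Return $J$\label{x:finish}\;
  }
}
\end{algorithm}

We call one execution of the loop at Line~\ref{x:descent} of {\sc Extend} a {\em descent}. It is {\em accepted} if the test at Line~\ref{x:check} succeeds. None of the three procedures uses randomness or the value of $n$.

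\section{Analysis of the Algorithm}\label{sec:analysis}

We first treat the markers and {\sc Sync}, then {\sc Explore}, and finally add up the costs.

\begin{lemma}\label{markers}
(i) The string $\X$ has at most $n/g$ occurrences of markers.
(ii) If $W$ is an aperiodic window and $|P|=|P'|=G$, then $PWP'$ contains a marker.
\end{lemma}
\begin{proof}
(i) Suppose that two markers start at distance $d$, where $1\le d\le g$. The central window of each is an aperiodic window of the other, so the two central windows are equal as strings. They then have period $d$, which is impossible. So the starting positions are more than $g$ apart, and they lie between $1$ and $n-4g+1$.

(ii) Start at $W$. As long as there is a lexicographically smaller aperiodic window within distance $g$, move to it. We make fewer than $\sigma^{2g}$ moves, so we always stay within distance $G-g$ of $W$. The final window, together with the $g$ symbols on each side of it, is a marker.
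\end{proof}

\begin{lemma}\label{sync}
On input $I\in\sub(\X)$, {\sc Sync} produces an extension $I'\in\sub(\X)$ of $I$ that ends with a marker or is reported to be terminal. It makes at most $\sigma K+1+(|I'|-|I|)/g$ queries.
\end{lemma}
\begin{proof}
Suppose first that no terminal string is reported, and let $y$ be the length of the current string when the loop ends. We claim that, after Line~\ref{s:second}, an aperiodic window ends at one of the positions $y,\ldots,y+g$.

This is clear if the loop ended because the last window was aperiodic. Otherwise $\query(IP)$ was 0, so the next $g$ symbols that we read differ from $P$. Let $W$ be the window ending at the first difference, and let $p\le g$ be the period that $P$ continued. Then $W[1..2g-1]$ has period $p$, but $W[2g]\ne W[2g-p]$. If $W$ had a period $q\le g$, then $q\ne p$ and hence $p+q<2g$. This would give
\[
W[2g]=W[2g-q]=W[2g-q-p]=W[2g-p],
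\]
a contradiction. So the claim holds.

The string now has length $y+G+g$, and $y\ge G+2g$. By Lemma~\ref{markers}(ii), its last $K$ symbols contain a marker. Thus the last line removes fewer than $K$ symbols, while the calls of {\sc ExtendRight} have added $K$. If the loop had $j$ successful queries, it follows that $I'$ extends $I$ and $|I'|-|I|\ge jg$. This is also true if a terminal string is reported, since nothing is removed then. Besides these $j$ queries, there is at most one failed query in the loop, and there are at most $\sigma K$ queries in {\sc ExtendRight}.
\end{proof}

Suppose that every internal node has been fitted, not necessarily at the same time. For a node $V=ZW_1\cdots W_h$ of $T$, let $P(V)=\prod_{i=1}^hp_{V_{i-1}}(W_i)$. This is the probability of reaching $V$ in a random walk from $Z$ that follows the recorded distributions and stops at a leaf. The walk is used only in the analysis.

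\begin{lemma}\label{rare}
For each root and each $h$, the sum of $P(V)$ over the bad nodes $V$ of depth $h$ below that root is at most $|\A|\,e^{-\gamma h}$.
\end{lemma}
\begin{proof}
Fix $B\in\A$ and let $\theta=\eps/M^2$. Let $U$ be an internal node and draw $W$ from $p_U$. The variable $c_{A_U}(W)-c_B(W)$ lies in $[-M,M]$, and its mean is at most 0 by the choice of $A_U$. By Hoeffding's lemma~\cite{Hoeffding63}, a variable $\xi\in[-M,M]$ with mean at most 0 satisfies ${\bf E}[e^{\theta\xi}]\le e^{\theta^2M^2/2}$. Induction on $h$ now gives
\[
\sum_{V\ \mathrm{of\ depth}\ h}P(V)\,e^{\theta\,\reg_B(V)}\le e^{h\theta^2M^2/2},
\]
where the sum is over the nodes below the given root. So those with $\reg_B(V)>\eps h$ have total probability at most $e^{h\theta^2M^2/2-\theta\eps h}=e^{-\gamma h}$. Summing over $B$ proves the lemma.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{explore}
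{\sc Explore} stops after at most $\eps n+O(n^{1-\kappa/2})$ queries. When it stops, every open leaf is good and has depth at least $L$, and every node of $T$ has depth $O(\log n)$.
\end{lemma}
\begin{proof}
Assume that $T$ is nonempty, since otherwise there is nothing to prove. The first two lines make $O(1)$ queries and ensure that open leaves have depth at least $L$ from then on.

{\it Epochs that end in a restart.}
No leaf of $T$ is a prefix of another. So different leaves occur at different starting positions of $\X$, and a marker starts at each of these positions. By Lemma~\ref{markers}(i), we always have $N(T)\le n/g$. An epoch that restarts after $x$ expansions has increased $N(T)$ by at least $x/C>0$. Hence there are finitely many such epochs, and together they make at most $Cn/g$ expansions. These cost at most $MCn/g\le\eps n$ queries.

{\it Bad leaves are few and shallow.}
At the beginning of an epoch all internal nodes have just been fitted. So a leaf $V$ with root $Z$ has $P(V)=1/\ell(Z)\ge1/N$. By Lemma~\ref{rare}, each root has at most $|\A|Ne^{-\gamma h}$ bad leaves of depth $h$. In particular, a bad leaf has depth at most $\ln(|\A|N)/\gamma$. Since $R=O(\log n)$, every node ever added to $T$ has depth $O(\log n)$.

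Let $b$ be the number of bad open leaves at this moment, and let $h_0=\ln N/(2\ln M)$. There are at most $\sigma^{4g}=O(1)$ roots. Thus there are $O(M^{h_0})=O(\sqrt N)$ nodes of depth at most $h_0$, and $O(Ne^{-\gamma h_0})=O(N^{1-\kappa})$ bad leaves of greater depth. So
\begin{equation}\label{eq:b}
b=O(N^{1-\kappa}).
\end{equation}

{\it The cost of the last epoch.}
Let $f_j$ and $x_j$ be the values of $|F|$ and $x$ after round $j$ of the last epoch, with $f_0=b$ and $x_0=0$. After round $j$, the $b$ original bad open leaves have been replaced by at least $f_j$ leaves. There was no restart, so $f_j\le b+x_j/C$. Since $x_{j+1}=x_j+f_j$, we get
\[
x_{j+1}+Cb\le(1+1/C)(x_j+Cb).
\]
Therefore the final value of $x$ satisfies
\begin{equation}\label{eq:x}
x\le Cb\,e^{R/C}.
\end{equation}
By the definitions of $R$ and $C$, we have $e^{R/C}=O(N^{4/(\gamma C)})=O(N^{\kappa/2})$. With (\ref{eq:b}), this shows that the last epoch makes $O(n^{1-\kappa/2})$ queries.

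{\it All open leaves are good.}
An open leaf that was good at the beginning of the last epoch stays good, because the readers of its ancestors have not changed. Any other open leaf $V$ was created in round $R$, below a leaf $V'$ that was bad at the beginning. So its depth is at least $R$.

Let $N'$ be the final number of leaves. As there was no restart, (\ref{eq:x}) and $b\le N$ give
\[
N'\le N+x/C\le2Ne^{R/C}\le2Ne^{\gamma R/2}.
\]
The proper ancestors of $V'$ keep their distributions, so $P(V')\ge1/N$. The nodes from $V'$ down to the parent of $V$ are fitted at Line~\ref{e:last}, so $P(V)=P(V')/\ell(V')$, with $\ell$ taken in the final forest. Hence
\[
P(V)\ge\frac1{NN'}\ge\frac{e^{-\gamma R/2}}{2N^2}.
\]
If $V$ were bad, Lemma~\ref{rare} would give $P(V)\le|\A|e^{-\gamma R}$, and so $e^{\gamma R/2}\le2|\A|N^2$. This contradicts the choice of $R$.
\end{proof}

We can now bound the cost of one pass.

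\begin{theorem}\label{regret}
Fix $\sigma\ge2$, $m\ge1$ and $0<\eps<1$. For every $\X$ of length $n$ and every $I\in\sub(\X)$, {\sc Extend}$(I)$ returns a terminal string $IY$. Moreover, $Y$ contains non-overlapping blocks $W_1,\ldots,W_r$ such that the number of queries is at most
\[
\min_{B\in\A}\sum_{i=1}^rc_B(W_i)+5\eps n+O(1).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{sync} and the test at Line~\ref{x:check}, the variable $I$ is always a substring of $\X$ and is only ever extended. An accepted descent ends at an open leaf, so it appends at least $L$ blocks. Hence there are at most $n/L$ accepted descents, and the pass stops with a terminal string. This string extends the last value of $I$, since Line~\ref{x:back} cannot shorten $J$ beyond $I$. Let $W_1,\ldots,W_r$ be the blocks of the accepted descents. The queries fall into four groups.

(i) {\sc Explore} makes $\eps n+O(n^{1-\kappa/2})$ queries by Lemma~\ref{explore}.

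(ii) There are at most $n/L+1$ calls of {\sc Sync} and at most as many tests at Line~\ref{x:check}. By Lemma~\ref{sync}, together they cost at most
\[
(\sigma K+2)(n/L+1)+n/g\le2\eps n+O(1).
\]

(iii) Every accepted descent ends at a good leaf. So, for every $B\in\A$, the readers in all accepted descents make at most $\sum_ic_B(W_i)+\eps r$ queries, and $r\le n$.

(iv) At most one descent is not accepted. It reads $O(\log n)$ blocks, so it and Line~\ref{x:back} cost $O(\log n)$ queries. We claim that the string left after Line~\ref{x:back} has no extension by $m$ symbols in $\sub(\X)$. If the descent ended with $J\notin\sub(\X)$, apply Lemma~\ref{wrong} to the first run of a reader that took $J$ out of $\sub(\X)$. If it ended with $J\in\sub(\X)$, then the suffix $V$ of $J$ is a node of $T$ that is neither internal nor open. So $V$ has no children, which again gives the claim. Thus Line~\ref{x:finish} costs at most $\sigma m$ queries.

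The terms $O(n^{1-\kappa/2})$ and $O(\log n)$ are together at most $\eps n+O(1)$, which completes the proof.
\end{proof}

Our main theorem follows by taking blocks of length one.

\begin{theorem}\label{main}
For every fixed $\sigma\ge2$ and $\delta>0$, there is a deterministic algorithm that, without knowing $n$, reconstructs every string of length $n$ with at most $(\alpha_\sigma+\delta)n+O(1)$ substring queries. Consequently, for fixed $\sigma$ and $n\to\infty$,
\[
\Bigl(\frac{\sigma-1}{2}-o(1)\Bigr)n\;\le\;D_\sigma(n)\;\le\;\Bigl(\frac{\sigma+1}{2}-\frac1\sigma+o(1)\Bigr)n .
\]
\end{theorem}
\begin{proof}
Use {\sc Extend} for both passes of Sec.~\ref{sec:basic}, with $m=1$ and $\eps=\min\{\delta,1\}/10$. In Theorem~\ref{regret}, the minimum over all readers is at most the average over $B_0,\ldots,B_{\sigma-1}$, which is $\alpha_\sigma r$ by (\ref{eq:alpha}). The two passes append disjoint parts of $\X$, so their values of $r$ add up to at most $n$. This proves the first statement, and hence $\limsup_nD_\sigma(n)/n\le\alpha_\sigma$. The lower bound is Theorem~\ref{lower}.
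\end{proof}

Longer blocks give a bound that adapts to the string. Fix $k\ge0$. For $U\in\Sigma^k$ and $s\in\Sigma$, let $q(s\mid U)$ be the number of occurrences of $Us$ in $\X$ divided by the total number of occurrences of the strings $Ut$, $t\in\Sigma$. If the denominator is zero, let $q(s\mid U)=1/\sigma$. The {\em empirical entropy} $H_k(\X)$ is defined by
\[
nH_k(\X)=\sum_{i=k+1}^n\log\frac1{q(\X[i]\mid\X[i-k..i-1])}.
\]
Let $\eta_\sigma=\log(\sigma+1)-\frac{\sigma}{\sigma+1}\log\sigma$, the entropy of a coin with heads probability $1/(\sigma+1)$. We have $1/\eta_2<1.09$ and $1/\eta_4<1.39$.

\begin{theorem}\label{entropy}
For every fixed $\sigma\ge2$, $k\ge0$ and $\delta>0$, there is a deterministic algorithm that, without knowing $n$ or the statistics of $\X$, reconstructs every string $\X$ of length $n$ with at most $nH_k(\X)/\eta_\sigma+\delta n+O(1)$ substring queries.
\end{theorem}
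\begin{proof}
We first show that, for any distribution $\pi$ on blocks with entropy $H(\pi)$, some reader has expected cost at most $H(\pi)/\eta_\sigma+2$. While the block is undetermined, condition $\pi$ on the answers so far. Let $U$ be the longest string that is a prefix of the block with probability more than $\sigma/(\sigma+1)$.

If $|U|<m$, then some $Us$ is a prefix with probability between $1/(\sigma+1)$ and $\sigma/(\sigma+1)$, and we ask about $Us$. The answer has conditional entropy at least $\eta_\sigma$. By the chain rule, the expected number of such questions is at most $H(\pi)/\eta_\sigma$. If $|U|=m$, we ask about $U$. This ends the search with probability more than $1/2$, so the expected number of questions of this kind is at most 2. Branches of probability zero are completed arbitrarily.

Now run the two passes with a block length $m>k$. Define a distribution on blocks by
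\[
Q(W)=\sigma^{-k}\prod_{i=k+1}^mq(W[i]\mid W[i-k..i-1]).
\]
Let $W_1,\ldots,W_r$ be the blocks of one pass, written as they appear in $\X$, and let $\pi$ be their empirical distribution. In the second pass the readers see these blocks reversed, which does not change $H(\pi)$. By the first part and Gibbs' inequality, the minimum in Theorem~\ref{regret} is at most
\[
\frac{rH(\pi)}{\eta_\sigma}+2r\;\le\;\frac1{\eta_\sigma}\sum_{i=1}^r\log\frac1{Q(W_i)}+2r .
\]
The two passes have at most $n/m$ blocks in all. These do not overlap, and every term in the definition of $nH_k(\X)$ is nonnegative. So the sum of $\log(1/Q(W_i))$ over both passes is at most $nH_k(\X)+(n/m)k\log\sigma$. The total number of queries is therefore at most
\[
\frac{nH_k(\X)}{\eta_\sigma}+\frac nm\Bigl(2+\frac{k\log\sigma}{\eta_\sigma}\Bigr)+10\eps n+O(1).
\]
Choosing $m$ large and $\eps$ small proves the theorem.
\end{proof}

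\section{Final Remarks}

Our results are asymptotic in $n$ for a fixed alphabet, and we have not optimized the lower-order terms. In Theorem~\ref{main}, the $O(1)$ term that the proof gives is doubly exponential in a polynomial of $1/\delta$, because of Line~\ref{e:init} of {\sc Explore}. A better choice of markers should help, both here and for alphabets that grow with $n$.

The exact cost per symbol remains open for every $\sigma\ge3$. Together with the information theoretic bound, we now know that it lies between $\log3$ and $5/3$ for three symbols, and between $2$ and $9/4$ for DNA. For $\sigma=2$, Theorem~\ref{main} gives nothing new, and we do not settle whether the $n+O(1)$ bound of~\cite{ITT18} can be achieved deterministically. Finally, the adversary of Sec.~\ref{sec:lower} works only against deterministic algorithms. It would be interesting to know the leading constant for randomized ones.

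\begin{thebibliography}{99}
\bibitem{AAGM20} R.~Afshar, A.~Amir, M.~T. Goodrich and P.~Matias. Adaptive exact learning in a mixed-up world: dealing with periodicity, errors and jumbled-index queries in string reconstruction. {\em Proc. SPIRE}, 155--174, 2020.
\bibitem{Cleve12} R.~Cleve, K.~Iwama, F.~Le~Gall, H.~Nishimura, S.~Tani, J.~Teruyama and S.~Yamashita. Reconstructing strings from substrings with quantum queries. {\em Proc. SWAT}, 2012. arXiv:1204.4691.
\bibitem{Cover65} T.~M. Cover. Behavior of sequential predictors of binary sequences. {\em Trans. Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes}, 263--272, 1965.
\bibitem{FPV21} G.~Fici, N.~Prezza and R.~Venturini. Adaptive learning of compressible strings. {\em Theoretical Computer Science}, 896:46--52, 2021.
\bibitem{Hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.
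\bibitem{ITT18} K.~Iwama, J.~Teruyama and S.~Tsuyama. Reconstructing strings from substrings: optimal randomized and average-case algorithms. arXiv:1808.00674, 2018.
\bibitem{KK19} D.~Kempa and T.~Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. {\em Proc. STOC}, 756--767, 2019.
\bibitem{Krieger82} W.~Krieger. On the subsystems of topological Markov chains. {\em Ergodic Theory and Dynamical Systems}, 2:195--202, 1982.
\bibitem{MS95} D.~Margaritis and S.~S. Skiena. Reconstructing strings from substrings in rounds. {\em Proc. FOCS}, 613--620, 1995.
\bibitem{RR23} G.~Richomme and M.~Rosenfeld. Reconstructing words using queries on subwords or factors. {\em Proc. STACS}, 2023. arXiv:2301.01571.
\bibitem{Roberts04} M.~Roberts, W.~Hayes, B.~R. Hunt, S.~M. Mount and J.~A. Yorke. Reducing storage requirements for biological sequence comparison. {\em Bioinformatics}, 20:3363--3369, 2004.
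\bibitem{SWA03} S.~Schleimer, D.~S. Wilkerson and A.~Aiken. Winnowing: local algorithms for document fingerprinting. {\em Proc. SIGMOD}, 76--85, 2003.
\bibitem{SS95} S.~S. Skiena and G.~Sundaram. Reconstructing strings from substrings. {\em Journal of Computational Biology}, 2(2):333--353, 1995.
\bibitem{Tsur05} D.~Tsur. Tight bounds for string reconstruction using substring queries. {\em Proc. APPROX/RANDOM}, 448--459, 2005.
\bibitem{Ukkonen92} E.~Ukkonen. Approximate string-matching with $q$-grams and maximal matches. {\em Theoretical Computer Science}, 92:191--211, 1992.
\end{thebibliography}

\end{document}
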